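# ACCURACY BEYOND BACKWARD STABILITY IN THE PIVOTED GRAM–SCHMIDT SOLUTION OF LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The modified Gram–Schmidt method with column pivoting is analysed for an $m\times n$ least squares problem of full numerical rank, in $t$-digit arithmetic with unit roundoff $u$. The usual error bound is proportional to the error of the inner products, to the condition number $\kappa$, and to $\omega=\|x\|+\|r\|/\sigma_{\min}(A)$. It is shown that, to first order in the inner product errors, $\kappa$ can be replaced by a number depending only on $n$. The remaining first order term is at most of order $nu\kappa\omega$, whatever the value of $m$.

With stochastic rounding this term is of order $\sqrt{nh}\,u\kappa\omega$, where the largest leverage $h$ of $(A,b)$ is about $n/m$ if no row is exceptional. With ordinary rounding to nearest it is of order $\sqrt{t/m}\,u\kappa\omega$ with high probability, for fixed $n$, equilibrated Gaussian data and sufficiently large $t$. No statistical hypothesis on the rounding errors is needed for this. For the same data, no method that starts from the rounded entries can reliably have an error of smaller order than $u\kappa\omega/\sqrt m$.

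*Key words:* Least squares, Gram–Schmidt, pivoting, stochastic rounding, rounding to nearest.

## 1. Introduction.

Consider a real $m\times n$ matrix $A$ with smallest singular value $\sigma>0$, and a vector $b\ne0$. Let $x$ minimize the Euclidean norm of $r=b-Ax$, and put

$$\kappa=\|A\|_F/\sigma,\qquad \omega=\|x\|+\|r\|/\sigma .$$

Björck [1] proved that the solution $\bar x$ computed by the modified Gram–Schmidt method satisfies

$$\|\bar x-x\|\le c(n)\,\varepsilon\kappa\omega \tag{1.1}$$

when $c(n)\varepsilon\kappa$ is small. Here $\varepsilon$ measures the error of the inner products. It is of order $mu$ in single precision and of order $u$ with double precision accumulation. Perturbations of the data of relative norm $\varepsilon$ can change $x$ by about $\varepsilon\kappa\omega$. Thus (1.1) is all that follows from normwise backward stability, which holds both for this method [2] and for Householder's [9].

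The worst perturbation of a given size is, however, a poor measure of the accuracy that the data deserve. The errors made in storing the entries of a tall matrix have little tendency to point in the same direction. One may therefore ask whether an algorithm can be as accurate as the *actual* rounding of the data permits. The apparent obstacle is that an error in one inner product acts coherently on all $m$ rows.

We show that the modified Gram–Schmidt method with column pivoting avoids this obstacle. Put $\gamma=\varepsilon+4nu$. If $n\gamma\kappa$ is small, then up to an absolute constant

$$\|\bar x-x\|\lesssim(\theta\kappa+n\gamma\nu)\,\omega+n\gamma^2\kappa^2\|x\| . \tag{1.2}$$

Here $\nu\le4^{n-1}$ is the norm of the inverse of the computed unit triangular factor. The number $\theta$ involves only the roundings of individual vector entries, and only their projection on the range of $(A,b)$. We prove three estimates for it.

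(a) Always $\theta\le4nu$, independently of $m$ and $\varepsilon$.

(b) With stochastic rounding, $\theta$ is of order $u\sqrt{nh}$ with high probability. Here $h$ is the largest diagonal element of the orthogonal projector on the range of $(A,b)$.

(c) With rounding to nearest, $\theta\le C(n)u\sqrt{t/m}$ with high probability. This assumes independent Gaussian rows with an arbitrary nonsingular correlation matrix, and a precision satisfying (7.1).

In cases (b) and (c), *the leading error term decreases as comparable equations are added*. In case (c) we also prove a lower bound for all algorithms, which matches this term up to a factor of order $\sqrt t$. Both pivoting and the choice of method matter: the result fails without pivoting, and it fails for Householder's method.

The starting point is three remarks in [1]. The bound for the factorization error does not depend on the precision of the inner products. Cancellation makes the reduced columns much smaller than the analysis assumes. The unit triangular factor is often well conditioned. Section 4 follows [1], but retains the norms of the reduced columns. The identity (4.7) is a form of the connection with Householder's method studied in [2]. Pivoting has been used before to obtain row-wise stability [5] and accurate singular values of special classes of matrices [6].

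Probabilistic error analyses [10], [4] have been applied to Householder's method [3] and to the modified Gram–Schmidt method [19]. They replace the dimensional constants by roughly their square roots, so their bounds still grow with $m$. Sharper bounds for sums and products of random data are given in [11], and a Gaussian model of the errors is studied in [13]. The effect of random perturbations of the data alone is treated in [15] and, for stochastic rounding, in [8].

The idea of deriving the statistics of deterministic rounding from uniform distribution occurs in asymptotic studies by Voevodin [18] and Vladimirov [17]. Here we need finite estimates that are uniform in $m$ and in the conditioning. They must also allow the multipliers to depend on all the data.

## 2. The algorithm.

Put $p=n+1$, let $a_1,\dots,a_n$ be the columns of $A$, and let $a_p=b$. The data are real numbers. They are first rounded, $a_j^{(1)}=\mathrm{fl}(a_j)$, which changes nothing if they are already machine numbers.

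In step $k=1,\dots,n$ the columns $k,\dots,n$ are interchanged so that $q_k'=a_k^{(k)}$ satisfies

$$\|a_j^{(k)}\|\le2\|q_k'\|,\qquad k\le j\le n. \tag{2.1}$$

The factor 2 allows the norms to be known only roughly. We then compute multipliers $\mu_{kj}\approx (q_k')^Ta_j^{(k)}/\|q_k'\|^2$ and

$$a_j^{(k+1)}=\mathrm{fl}\big(a_j^{(k)}-\mathrm{fl}(\mu_{kj}q_k')\big),\qquad k<j\le p. \tag{2.2}$$

The columns are numbered in their final order. With $\mu_{jj}=1$, the multipliers form a unit upper triangular matrix

$$M=\begin{pmatrix}R'&y\\0&1\end{pmatrix}.$$

The computed residual is $\bar r=q_p'=a_p^{(p)}$, and $\bar x$ is obtained from $R'\bar x=y$ by back substitution.

A small example shows how differently this method and Householder's react to an inexact inner product. Let $i_1$ be the first unit vector, let $w=(0,1,\dots,1)^T/\sqrt{m-1}$, and take

$$A=(w,\ \tfrac12w+\eta i_1),\qquad b=a_1+a_2,\qquad 0<\eta\le\tfrac12 .$$

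Then $x=(1,1)^T$, and $\kappa$ is of order $1/\eta$.

Householder's first reflector is $H=I-vv^T$ with $v=w+i_1$. Suppose that $v^Tb$ is computed with relative error $\varepsilon$ and that everything else is exact. Since $Hv=-v$, the result is the exact solution for the right hand side $b+\varepsilon(v^Tb)v$.

In the Gram–Schmidt method, suppose instead that the only error is $\mu_{12}=\frac12(1+\varepsilon)$. Then $q_2'=\eta i_1-\frac12\varepsilon w$. The resulting errors in $x_2$ are

$$\text{Householder: }\ \frac{\varepsilon(\frac32+\eta)}{\eta};\qquad \text{Gram–Schmidt: }\ \frac{\varepsilon^2}{4\eta^2+\varepsilon^2}. \tag{2.3}$$

For $\varepsilon<\eta$, the first is of order $\varepsilon\kappa$ and the second of order $(\varepsilon\kappa)^2$.

## 3. Assumptions and notation.

The arithmetic is binary with $t$ digits, without overflow or underflow. Every rounding satisfies

$$|\mathrm{fl}(z)-z|\le u|z|. \tag{3.1}$$

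We define the normalized quantities

$$d_k=\|q_k'\|,\quad q_k=q_k'/d_k,\quad D=\operatorname{diag}(d_1,\dots,d_n),\quad Q=(q_1,\dots,q_n),\quad R=DR'.$$

All of these refer to the computed vectors and multipliers. About the multipliers we assume only that

$$|\mu_{kj}d_k-q_k^Ta_j^{(k)}|\le\varepsilon\|a_j^{(k)}\|. \tag{3.2}$$

For $m\ge3$ and $mu\le0.01$ this holds with $\varepsilon=3mu$ for any order of summation. It holds with $\varepsilon$ of order $u\log m$ for pairwise summation, and of order $u$ for double precision accumulation ([1], section 4; [9], chapters 3 and 4). The errors in (3.2) are never assumed to be random.

In sections 4–6, $X\lesssim Y$ means that $X$ is at most an absolute constant times $Y$. There we assume full numerical rank in the sense that

$$n\gamma\kappa\le c_0,\qquad\gamma=\varepsilon+4nu, \tag{3.3}$$

where $c_0\le0.01$ is a sufficiently small absolute constant.

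## 4. Errors in the factors.

Write (2.2) as $a_j^{(k+1)}=a_j^{(k)}-\mu_{kj}q_k'+\delta_j^{(k)}$. By (3.2),

$$\|\mu_{kj}q_k'\|\le(1+\varepsilon)\|a_j^{(k)}\|,\qquad \|a_j^{(k)}-\mu_{kj}q_k'\|\le(1+\varepsilon^2)^{1/2}\|a_j^{(k)}\|. \tag{4.1}$$

Hence $\|\delta_j^{(k)}\|\le2.1u\|a_j^{(k)}\|$. By (3.3), no column grows by more than a factor $1.02$ between any two stages. Summation over the steps $k,\dots,j-1$ gives

$$a_j^{(k)}+e_j^{(k)}=\sum_{l=k}^j\mu_{lj}q_l',\qquad \|e_j^{(k)}\|\le3nu\|a_j^{(k)}\|, \tag{4.2}$$

where $e_j^{(k)}=\sum_{l=k}^{j-1}\delta_j^{(l)}$. Taking $k=1$ and including the rounding of the data, we obtain

$$\bar A=A+E=QR,\qquad \bar b=b+e=QDy+\bar r. \tag{4.3}$$

Column $j$ of $(E,e)$ has norm at most $4nu\|a_j\|$. In particular $\sigma_{\min}(\bar A)\ge\sigma/2$. The same argument applied to the first $k$ columns shows that $q_k'\ne0$, so the algorithm does not break down.

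Let $\Pi$ be the orthogonal projector on the range of $(A,b)$, and define

$$\theta=\max\Big(\frac{\|\Pi E\|_F}{\|A\|_F},\ \frac{\|\Pi e\|}{\|b\|}\Big)\le4nu. \tag{4.4}$$

Next, multiply (4.2) by $q_k^T$ and use (3.2). For $k<j\le p$ this gives

$$s_{kj}:=\sum_{l=k+1}^j\mu_{lj}\,q_k^Tq_l',\qquad |s_{kj}|\le\gamma\|a_j^{(k)}\|. \tag{4.5}$$

Let $S$ be the strictly upper triangular $n\times n$ matrix with these elements, and let $s=(s_{1p},\dots,s_{np})^T$. Let $U$ be the strictly upper triangular part of $Q^TQ$. Then

$$S=UR,\qquad s=UDy+Q^T\bar r. \tag{4.6}$$

Since $Q^TQ=I+U+U^T$, it follows that

$$(R+S)^T(R+S)=\bar A^T\bar A+S^TS. \tag{4.7}$$

From (4.5) we have $\|S\|_F\lesssim\sqrt n\gamma\|A\|_F$ and $\|s\|\lesssim\sqrt n\gamma\|b\|$. From (4.3) we have $\|R^{-1}\|\le2\|Q\|/\sigma$, and so $\|U\|\lesssim\sqrt n\gamma\kappa\|Q\|$. The trivial bound $\|Q\|\le\sqrt n$ and (3.3) give $\|U\|\le\frac14$. Therefore $\|Q\|^2\le\frac32$, and

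$$\|R^{-1}\|\lesssim1/\sigma,\qquad\|(Q^TQ)^{-1}-I\|\lesssim\sqrt n\gamma\kappa. \tag{4.8}$$

Finally put $\nu=\|(R')^{-1}\|=\|R^{-1}D\|$. By (2.1) and (4.1), the elements of $R'$ are at most 3 in modulus. Thus

$$1\le\nu\le4^{n-1},\qquad\nu\lesssim\kappa. \tag{4.9}$$

## 5. Errors in the solution and in the singular values.

With pivoting, (4.5) says that row $k$ of $S$ is small compared with $d_k$, and not merely compared with $\|A\|$. This leads to the basic estimate.

**THEOREM 5.1.** *Assume (2.1) and (3.1)–(3.3). Then*

$$\|\bar x-x\|\lesssim(\theta\kappa+n\gamma\nu)\,\omega+n\gamma^2\kappa^2\|x\|. \tag{5.1}$$

*Moreover, the singular values of the computed factor $R$ satisfy*

$$|\sigma_i(R)/\sigma_i(A)-1|\lesssim\theta\kappa+n\gamma\nu+n\gamma^2\kappa^2,\qquad1\le i\le n. \tag{5.2}$$

*Proof.* Let $\hat x$ be the exact least squares solution for $\bar A,\bar b$, and let $\tilde x=(R')^{-1}y$. We pass from $x$ to $\hat x$, then to $\tilde x$, and then to $\bar x$. Put

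$$\chi=\kappa\|x\|+\|r\|/\sigma,$$

so that $\|b\|\le\sigma\chi$ and $\chi\le\kappa\omega$.

With $f=e-Ex$, the relation $A^Tr=0$ gives

$$\hat x-x=(\bar A^T\bar A)^{-1}(E^Tr+A^Tf+E^Tf). \tag{5.3}$$

Here $E^Tr=(\Pi E)^Tr$ and $A^Tf=A^T\Pi f$. Further, $\|\Pi f\|\le2\theta\sigma\chi$ and $\|f\|\le2\gamma\sigma\chi$. The matrix $(\bar A^T\bar A)^{-1}A^T=\bar A^+-(\bar A^T\bar A)^{-1}E^T$ has norm $\lesssim1/\sigma$. Hence

$$\|\hat x-x\|\lesssim\theta\kappa\omega+\gamma^2\kappa\chi. \tag{5.4}$$

By (4.3), $\bar b-\bar A\tilde x=\bar r$. Together with (4.6) this gives

$$\hat x-\tilde x=R^{-1}(Q^TQ)^{-1}g,\qquad g=Q^T\bar r=s-S\tilde x. \tag{5.5}$$

We first use the rough bound

$$\|g\|\lesssim\sqrt n\gamma\sigma\,(\chi+\kappa\|\tilde x-x\|). \tag{5.6}$$

With (3.3), (4.8) and (5.4), it shows that $\|\tilde x\|\lesssim\omega$ and $\|g\|\lesssim\sigma\omega$. The part of $\bar r$ in the range of $Q$ has norm $\lesssim\|g\|$. The remaining part is the least squares residual for $\bar A,\bar b$, whose norm is at most $\|r\|+\|f\|$. Thus also $\|\bar r\|\lesssim\sigma\omega$.

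We now estimate $g$ by components. Since $y=R'\tilde x$, (4.2) yields

$$a_p^{(k)}+e_p^{(k)}=\bar r+\sum_{j=k}^n\tilde x_j\big(a_j^{(k)}+e_j^{(k)}\big).$$

By (2.1), therefore, $\|a_p^{(k)}\|\lesssim\|\bar r\|+\sqrt n\,d_k\|\tilde x\|$. Applying (4.5) to both terms of $g=s-S\tilde x$, we find

$$|g_k|\lesssim\gamma\big(\sqrt n\,d_k\|\tilde x\|+\|\bar r\|\big).$$

Hence we can write $g=Dg'+g''$ with $\|g'\|\lesssim n\gamma\omega$ and $\|g''\|\lesssim\sqrt n\gamma\sigma\omega$. Since $R^{-1}D=(R')^{-1}$, it follows that

$$\|R^{-1}g\|\lesssim n\gamma\nu\omega.$$

Substitute this in (5.5), and use (4.8) and (5.6) for the remainder. The result is

$$\|\hat x-\tilde x\|\lesssim n\gamma\nu\omega+n\gamma^2\kappa\chi+n\gamma^2\kappa^2\|\tilde x-x\|. \tag{5.7}$$

When (5.4) and (5.7) are added, the last term can be absorbed on the left by (3.3). Also, $n\gamma^2\kappa\chi\le n\gamma^2\kappa^2\|x\|+\gamma\omega$. This proves (5.1) with $\tilde x$ in place of $\bar x$.

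Back substitution gives $(R'+\delta R')\bar x=y$ with $|\delta R'|\le2nu|R'|$ elementwise ([9], Theorem 8.5). Thus $\|(R')^{-1}\delta R'\|\lesssim n\gamma\nu$, which is small by (4.9) and (3.3). Hence $\|\bar x-\tilde x\|\lesssim n\gamma\nu\omega$, and (5.1) follows.

For (5.2), let $z$ be any vector. By (4.7),

$$\|(R+S)z\|^2=\|Az\|^2+2(Az)^T\Pi Ez+\|Ez\|^2+\|Sz\|^2.$$

Since $\|z\|\le\|Az\|/\sigma$, the singular values of $R+S$ and $A$ have relative differences $\lesssim\theta\kappa+n\gamma^2\kappa^2$. On the other hand,

$$R+S=R\big(I+(R')^{-1}D^{-1}S\big),$$

and $\|D^{-1}S\|\le2n\gamma$ by (2.1) and (4.5). The singular values of $R$ and $R+S$ therefore have relative differences $\lesssim n\gamma\nu$. ∎

The estimate $\theta\le4nu$ already has a consequence in the usual worst case model. In the example of section 2, recursive summation under (3.1) permits an error $\varepsilon$ of order $mu$. By (2.3), Householder's method can then have an error of order $mu\kappa$. For large $m$ and $m\le\kappa\le1/(m^2u)$, (5.1) bounds the Gram–Schmidt error by a constant times $u\kappa$, for every admissible choice of rounding errors. *On this problem the worst case errors of the two methods differ by a factor of order at least $m$.*

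## 6. Errors under stochastic rounding.

Stochastic rounding chooses between the two neighbouring machine numbers in such a way that the error has mean zero, given everything computed earlier [4]. It satisfies (3.1) with $u=2^{1-t}$. Let $h=\max_i\Pi_{ii}$. The diagonal elements of $\Pi$ sum to at most $n+1$, so $h$ is of order $n/m$ when the rows have comparable leverage.

**THEOREM 6.1.** *In addition to the assumptions of Theorem 5.1, let each error in rounding the data and in (2.2) have mean zero, given all earlier results. Then for every $\lambda>0$, with probability at least $1-4e^{-\lambda^2/2}$,*

$$\theta\le2\lambda u\sqrt{nh}. \tag{6.1}$$

*Proof.* Label the columns by their original positions. Rounding a number $z$ changes one entry of $E$ by at most $u|z|$. It therefore changes $\Pi E$ by a matrix of Frobenius norm at most $c=\sqrt h\,u|z|$. Thus $\Pi E$ is the final value of a martingale, and the bound $c$ for each increment is known before that increment is made. By (4.1) and the bound on the growth of the columns, every run satisfies

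$$\sum c^2\le V:=4nhu^2\|A\|_F^2.$$

We use the hyperbolic cosine argument of Pinelis [14]. Let $Z$ be the present value of the martingale and $\Delta$ the next increment. Then

$$\|Z+\Delta\|_F^2\le\|Z\|_F^2+c^2+2\langle Z,\Delta\rangle.$$

The right hand side lies between $(\|Z\|_F-c)^2$ and $(\|Z\|_F+c)^2$, and its conditional mean is the midpoint. For any $\beta>0$ the function $\cosh(\beta\sqrt{\,\cdot\,})$ is increasing and convex. Hence the conditional mean of $\cosh(\beta\|Z+\Delta\|_F)$ is at most

$$\cosh(\beta\|Z\|_F)\cosh(\beta c)\le\cosh(\beta\|Z\|_F)\,e^{\beta^2c^2/2}.$$

So $\cosh(\beta\|Z\|_F)\exp(-\frac12\beta^2\sum c^2)$ is a supermartingale, and

$$\mathbb E\cosh(\beta\|\Pi E\|_F)\le e^{\beta^2V/2}.$$

Taking $\beta=\lambda/\sqrt V$ shows that $\|\Pi E\|_F>\lambda\sqrt V$ has probability at most $2e^{-\lambda^2/2}$. The same argument applies to $\Pi e$. ∎

Suppose, for instance, that $n$ is fixed, that $\varepsilon$ is of order $u$, and that $\|r\|$ is comparable with $\|A\|_F\|x\|$. Then (1.1) gives a relative error of order $u\kappa^2$, and guarantees nothing beyond $\kappa\approx u^{-1/2}$. The present bound is of order

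$$u\kappa^2\sqrt h+u\kappa.$$

*As the leverages tend to zero, the term $u\kappa^2$ disappears, even though the residual is large.*

## 7. Mean error of a row under rounding to nearest.

From now on fl denotes rounding to nearest with ties to even, and $u=2^{-t}$. Some assumption on the data is then necessary, since repeating every equation many times reduces $h$ but also repeats the rounding errors.

We assume that the rows of $(A,b)$ are independent with distribution $N(0,\Sigma)$, where $\Sigma$ is positive definite with unit diagonal. Let $\Sigma_0$ be the leading $n\times n$ block of $\Sigma$. Write $b=Ax_0+r_0$, where $x_0$ is constant and $r_0$ is independent of $A$, with entries of standard deviation $\rho_0$. Put

$$\alpha^2=\lambda_{\min}(\Sigma),\qquad\sigma_0^2=\lambda_{\min}(\Sigma_0),\qquad \omega_0=\|x_0\|+\rho_0/\sigma_0,\qquad K=\omega_0/\alpha.$$

Since the entries of $b$ have variance one, $\omega_0\ge n^{-1/2}$. Hence $1/\sigma_0\le1/\alpha\le\sqrt nK$.

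In sections 7–9, the constants $C$, $c$ and those implied by $O(\cdot)$ depend only on $n$. We work in the range

$$m\ge C,\qquad m^{5/2}uK\le c, \tag{7.1}$$

with $C$ sufficiently large and $c$ sufficiently small.

*Once the column order and the multipliers are given, (2.2) treats every row separately.* In this section we fix both and study one random row $a$. In the fixed order, let $\Sigma=T^TT$ with $T$ upper triangular and $T_{kk}>0$. Then $a=\xi T$ with $\xi$ standard normal. The columns of $T$ have unit length, and $\alpha\le T_{kk}\le1$.

For a row vector $v$, put $\|v\|_*=\|vT^{-1}\|\le\|v\|/\alpha$. If $L$ is a linear form and $\operatorname{sd}(L)$ is the standard deviation of $L(a)$, then $|L(v)|\le\operatorname{sd}(L)\|v\|_*$.

Let $\tau=m^{-2/3}$ and $\Lambda=\log m$. Let $P$ be the power of two in $[12pu\Lambda,24pu\Lambda)$. By (7.1), $P/\alpha$ is as small a multiple of $\tau$ as we please. Denote by $\langle z\rangle$ the distance from $z$ to the nearest integer.

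We call a unit upper triangular matrix $M$ of machine numbers *admissible* if

$$M=\operatorname{diag}(T_{kk})^{-1}WT,\qquad\|W-I\|\le\tfrac12, \tag{7.2}$$

and if, for all $k<j$ and all integers $1\le l\le1/\tau$,

$$\langle l\mu_{kj}\rangle\ge\eta_k:=\frac{P}{\tau^2T_{kk}}. \tag{7.3}$$

In this section $q'$ denotes the row obtained from $a$ by the initial rounding and (2.2), and $e=q'M-a$ is its error.

**LEMMA 7.1.** *Assume (7.1), and let $M$ be admissible. Then for all $i,j\le p$,*

$$|e_j|\le Cu\|\xi\|,\qquad|\mathbb E(\xi_ie_j)|\le Cu/\sqrt m.$$

*Proof.* We first show that the exponents are locally constant. We then express $e_j$ as an odd periodic function, and average this function one variable at a time.

*The exponents.* In exact arithmetic, the argument of each rounding would be a nonzero linear form $L(a)$, which we call its ideal argument. The ideal value of $q'$ is $\xi W^{-1}\operatorname{diag}(T_{kk})$, and $|\mu_{kj}|\le3/(2T_{kk})$. Hence every product $\mu_{kj}q_k'$ has an ideal value of standard deviation at most 3. Every ideal argument is a sum of at most $p$ such products, so $\operatorname{sd}(L)\le3p$.

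The actual argument is $L(a+e')$, where the components of $e'$ are signed sums of earlier rounding errors. Since $u/\alpha$ is small, induction over the operations shows that every rounding error is at most $6pu\|\xi\|$. This proves the first assertion. It also gives

$$|\text{actual argument}-L(a)|\le C(u/\alpha)\|\xi\|\operatorname{sd}(L). \tag{7.4}$$

Call $a$ *regular* if $\|\xi\|\le\Lambda$ and every $|L(a)|$ is farther than $4\tau\operatorname{sd}(L)$ from all powers of two. The probability that $a$ is not regular is $O(\tau\Lambda)$. Indeed, the powers of two below $\tau\operatorname{sd}(L)$ together contribute $O(\tau)$, and so do those above $\operatorname{sd}(L)$. Each of the $O(\Lambda)$ others contributes $O(\tau)$.

Let $\pi(a)$ be the list of the spacings of the machine numbers at the ideal arguments. For regular $a$ all these spacings are at most $P/2$. If moreover $\|v\|_*\le3\tau$, then $\pi(a+v)=\pi(a)$. By (7.4), the actual computation on $a+v$ then uses exactly these spacings.

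*The periodic function.* Let rd denote rounding to the nearest multiple of a given power of two not exceeding $P/2$, with ties to the even multiple. This map is odd and nondecreasing, and $\operatorname{rd}(z+P)=\operatorname{rd}(z)+P$.

Fix $j$. Using the spacings that a list $\pi$ prescribes for column $j$, define

$$z_1=\operatorname{rd}(\varphi_0),\qquad z_{k+1}=\operatorname{rd}(z_k-\operatorname{rd}(\varphi_k)),$$

$$\Psi_\pi(\varphi_0,\dots,\varphi_{j-1})=z_j+\varphi_1+\dots+\varphi_{j-1}-\varphi_0.$$

Put $\Psi_\pi=0$ if $\pi$ contains a spacing greater than $P/2$. For regular $a$,

$$e_j=\Psi_{\pi(a)}(\varphi(a)),\qquad\varphi_0(a)=a_j,\quad\varphi_k(a)=\mu_{kj}q_k', \tag{7.5}$$

where $q_k'$ is the computed value.

The function $\Psi_\pi$ has period $P$ in each variable and is bounded by $pP$. In each variable it is a sum of two monotone functions, each changing by $P$ over a period. Its variation over a period is therefore at most $2P$. Finally, $\Psi_\pi$ is odd, so its mean over all variables is zero.

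For $-1\le k\le j-1$, let $\Psi_\pi^{(k)}$ be its mean over $\varphi_{k+1},\dots,\varphi_{j-1}$. These functions have the same bounds on size and variation. Put

$$F_k(a)=\Psi_{\pi(a)}^{(k)}(\varphi_0(a),\dots,\varphi_k(a)).$$

Then $F_{-1}=0$, and $F_{j-1}=e_j$ on regular rows.

*The averaging.* Let $1\le k<j$ and $N=\lceil\tau T_{kk}/P\rceil$. For $0\le l<N$, let $v_l$ be $P$ times an integer vector nearest to $l$ times row $k$ of $M$. By (7.2),

$$\|v_l\|_*\le\frac{3lP}{2T_{kk}}+\frac{\sqrt p\,P}{\alpha}\le3\tau.$$

Replace a regular row $a$ by $a+v_l$. Its first $k-1$ entries are unchanged, and so are $q_1',\dots,q_{k-1}'$. Entry $k$ increases by $lP$. Since the spacings stay the same, $q_k'$ increases by exactly $lP$. Entry $j$ changes by a multiple of $P$. Thus $\varphi_0,\dots,\varphi_{k-1}$ are unchanged modulo $P$, while $\varphi_k$ increases by $l\mu_{kj}P$.

By the Erdős–Turán inequality ([12], chapter 2, Theorem 2.5), the discrepancy modulo one of the points $l\mu_{kj}$, $0\le l<N$, is at most

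$$C\Big(\tau+\sum_{1\le l\le1/\tau}\frac1{lN\langle l\mu_{kj}\rangle}\Big)\le C\tau\Lambda.$$

Here we used (7.3) and $N\eta_k\ge1/\tau$. Koksma's inequality ([12], chapter 2, Theorem 5.1) bounds the difference between an average and the integral by the variation times the discrepancy. For regular $a$, therefore,

$$\Big|\frac1N\sum_{l=0}^{N-1}F_k(a+v_l)-F_{k-1}(a)\Big|\le CP\tau\Lambda. \tag{7.6}$$

For $k=0$ we instead average over shifts of entry $j$ by amounts uniform in $[0,P]$. On regular rows this average is exactly $F_{-1}=0$.

The product of $\xi_i$ and the normal density has an integrable gradient. Hence, for $\|v\|_*\le3\tau$,

$$|\mathbb E\,\xi_iF_k(a+v)-\mathbb E\,\xi_iF_k(a)|\le CP\tau.$$

Multiply (7.6) by $|\xi_i|$ and take expectations. The rows that are not regular contribute $O(P\tau\Lambda^2)$. We obtain

$$|\mathbb E\,\xi_i(F_k-F_{k-1})|\le CP\tau\Lambda^2.$$

The same bound holds for $\mathbb E\,\xi_i(e_j-F_{j-1})$, by (7.5) and the first assertion. Summation over $k$ gives $|\mathbb E(\xi_ie_j)|\le Cu\tau\Lambda^3\le Cu/\sqrt m$. ∎

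## 8. Errors for Gaussian data.

We now return to the multipliers that the algorithm actually computes.

**THEOREM 8.1.** *Let the rows of $(A,b)$ be as in section 7, and assume (7.1). Perform the pivoted algorithm with rounding to nearest, and let the multipliers be machine numbers satisfying (3.2) with $\varepsilon\le3mu$. With probability at least $1-C/m-Cm^{5/2}uK$, condition (3.3) holds and*

$$\theta\le Cu\sqrt{t/m},\qquad \|\bar x-x\|\le C\big(u\kappa\sqrt{t/m}+\gamma\big)\,\omega. \tag{8.1}$$

*Proof.* For each of the $n!$ column orders write $(A,b)=\Xi T$, where $\Xi$ is a standard normal $m\times p$ matrix. By Chebyshev's inequality, with probability at least $1-C/m$ we have

$$\|\Xi^T\Xi/m-I\|\le c \tag{8.2}$$

for every order. On this event all columns have norm of order $\sqrt m$, and

$$\kappa\le C/\sigma_0,\qquad\omega\le C\omega_0. \tag{8.3}$$

The second inequality follows from $\|r\|\le\|r_0\|$ and $\|x-x_0\|\le\|r_0\|/\sigma$. In particular (3.3) holds. We first show that the computed $M$ is admissible with high probability.

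*Condition (7.2).* Let $Z$ be the upper triangular Cholesky factor of $\Xi^T\Xi$, and let $W^\circ=\operatorname{diag}(Z_{kk})^{-1}Z$. The multipliers of exact arithmetic are

$$M^\circ=\operatorname{diag}(T_{kk})^{-1}W^\circ T,$$

and (8.2) gives $\|W^\circ-I\|\le\frac14$.

For the order actually chosen, $(\bar A,\bar b)T^{-1}=\Xi+O(u\sqrt m/\alpha)$ has smallest singular value at least $\sqrt m/2$. Thus $\bar r\neq0$, and (4.7) also holds for all $p$ columns, with $p\times p$ matrices $R_p$ and $S_p$. Here $\|S_p\|=O(\gamma\sqrt m)$.

It follows that $(R_p+S_p)T^{-1}$ is the Cholesky factor of $\Xi^T\Xi+O(m\gamma/\alpha)$. The Cholesky factor is a Lipschitz function near the identity, so

$$R_pT^{-1}=Z+O(\sqrt m\gamma/\alpha).$$

Dividing each row by its diagonal element gives (7.2), with a unit triangular matrix $W=W^\circ+O(\gamma/\alpha)$. Consequently

$$|\mu_{kj}-\mu_{kj}^\circ|\le C\beta_{kj}\gamma/\alpha,\qquad \beta_{kj}=\frac{\rho_{kj}}{T_{kk}},\qquad\rho_{kj}^2=\sum_{l>k}T_{lj}^2. \tag{8.4}$$

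The number $\rho_{kj}\ge\alpha$ is the conditional standard deviation of entry $j$ of a row, given its first $k$ entries.

*Condition (7.3).* By (4.2), $a_j^{(k)}+e_j^{(k)}$ is column $j$ of $(\bar A,\bar b)$ minus a combination of its first $k-1$ columns. Its norm is therefore at least $\frac12\sqrt m\,\rho_{kj}$. Also $d_k\le C\sqrt m\,T_{kk}$. So pivoting ensures that $\beta_{kj}\le C$ for $j\le n$.

From $b=Ax_0+r_0$ we then get $\rho_{kp}\le CT_{kk}\|x_0\|+\rho_0$. Since $T_{kk}\ge\sigma_0$ for $k\le n$, the chosen order satisfies

$$\beta_{kj}\le C\omega_0,\qquad k<j\le p. \tag{8.5}$$

Now fix any order satisfying (8.5), fix $k<j$, and write $\beta=\beta_{kj}$. Given the first $k$ columns of $\Xi$, the elements $Z_{kl}$ with $l>k$ are independent and standard normal. Hence $\mu_{kj}^\circ$ is conditionally normal with standard deviation $\beta/Z_{kk}$. By (8.2), we need only consider $Z_{kk}\le2\sqrt m$.

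A normal variable $Y$ satisfies

$$\Pr(\langle Y\rangle\le\eta)\le C\eta\,(1+1/\operatorname{sd}(Y)).$$

If (7.3) fails, then by (8.4) we have $\langle l\mu_{kj}^\circ\rangle\le\eta_k+Cl\beta\gamma/\alpha$ for some $l\le m^{2/3}$. This event has probability at most

$$C\sum_{1\le l\le m^{2/3}}\Big(\eta_k+\frac{l\beta\gamma}{\alpha}\Big)\Big(1+\frac{\sqrt m}{l\beta}\Big)\le Cm^{7/3}uK.$$

Here we used (8.5), $\gamma\le Cmu$, and the fact that both $\eta_k$ and $\eta_k/\beta$ are at most $Pm^{4/3}/\alpha$. Summing over the orders and the pairs $k,j$ shows that $M$ is admissible with the stated probability.

*Dependence of $M$ on the data.* If $t>m$, the bound on $\theta$ follows from (4.4). Let therefore $t\le m$. By (7.2) and (7.3), the multipliers of an admissible matrix lie between $u$ and $1/u$ in modulus. So there are at most $e^{Ct}$ admissible matrices for all orders together.

Fix one of these matrices and process every row with it. Each element of $\Xi^T(E,e)$ is then a sum of $m$ independent terms. By Lemma 7.1, the terms are bounded by $Cu\|\xi\|^2$, and the sum has mean $O(u\sqrt m)$. By Bernstein's inequality ([16], Theorem 2.8.1), the sum differs from its mean by more than $Cu(\sqrt{mz}+z)$ with probability at most $2e^{-z}$.

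Take $z$ to be a sufficiently large multiple of $t$. Except with probability $e^{-t}\le1/m$, we then have

$$\|\Xi^T(E,e)\|_F\le Cu\sqrt{mt}$$

simultaneously for all admissible matrices, and hence for the computed one. The range of $\Pi$ is that of $\Xi$, so (8.2) gives $\|\Pi(E,e)\|_F\le Cu\sqrt t$. This is the bound on $\theta$.

Finally apply Theorem 5.1. We have $\nu\le C$, and (7.1) gives $\gamma^2\kappa^2\le Cm^2u^2\kappa^2\le Cu\kappa/\sqrt m$. ∎

## 9. Limits of the attainable accuracy.

The first term of the error bound in (8.1) is close to the uncertainty created by storing the data. Recall that $x$ is the solution for the unrounded $A$ and $b$.

**THEOREM 9.1.** *Let the rows of $(A,b)$ be as in section 7, and assume (7.1). For every measurable function $X$ of the rounded data $\mathrm{fl}(A,b)$,*

$$\Pr\big(\|X-x\|\ge c\,u\kappa\omega/\sqrt m\big)\ge\tfrac13.$$

*Proof.* For each row $a$, draw $a'$ independently from the conditional distribution of $a$ given $\mathrm{fl}(a)$. This gives a second problem $(A',b')$, with solution $x'$, which has the same distribution and the same rounded data. The pairs $(a,a')$ are independent of one another. Each pair is exchangeable and satisfies $|a'-a|\le3u|a|$ elementwise.

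In this proof put $(E,e)=(A',b')-(A,b)$, so that (5.3) represents $x'-x$. We write $O_{\Pr}(z)$ for a quantity whose ratio to $z$ is bounded in probability, uniformly under (7.1).

Let $J=\Sigma_0^{-1/2}$. The matrix $\Xi=(AJ,r_0/\rho_0)$ is standard normal. Let $\xi,\xi'$ be corresponding rows of this matrix for the two problems. Exchangeability gives

$$\mathbb E\,\xi^T(a'-a)=-\tfrac12\mathbb E\,(\xi'-\xi)^T(a'-a)=O(u^2/\alpha).$$

Hence $\Xi^T(E,e)=O_{\Pr}(u\sqrt m)$. Also $x-x_0=Jw$ and $r=r_0-AJw$, where $w=O_{\Pr}(\rho_0/\sqrt m)$. Since $mu/\sigma_0\le1$, substitution gives

$$J(E^Tr+A^Tf+E^Tf)=z_0+O_{\Pr}(u\omega_0),$$

where

$$z_0=J\big(E^Tr_0+A^T(e-Ex_0)\big)=O_{\Pr}(u\omega_0\sqrt m).$$

Let $v$ be a unit eigenvector of $\Sigma_0$ for the eigenvalue $\sigma_0^2$. Since $JA'^TA'J=m(I+O_{\Pr}(m^{-1/2}))$, we obtain

$$m\sigma_0\,v^T(x'-x)=v^Tz_0+O_{\Pr}(u\omega_0). \tag{9.1}$$

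Now $v^Tz_0$ is a sum of $m$ independent copies of $(a'-a)\psi$, where

$$\psi=\begin{pmatrix}(\rho_0/\sigma_0)\zeta_2v-\zeta_1x_0\\ \zeta_1\end{pmatrix}.$$

Here $\zeta_1$ and $\zeta_2$ are the entries of $AJv$ and $r_0/\rho_0$ in the row concerned. They are independent and standard normal, so $\mathbb E\|\psi\|^2\ge\omega_0^2/2$.

With probability at least $c$ we have simultaneously $\|\psi\|\ge c\omega_0$, $\|\xi\|\le C$ and $\min_j|a_j|\ge c$. Given such an $a$, the row $a'$ ranges over a box with sides at least $cu$. Its density there is within a factor 2 of the uniform density, since $u/\alpha$ is small. Thus $(a'-a)\psi$ has variance at least $cu^2\omega_0^2$. Its third absolute moment is at most $Cu^3\omega_0^3$.

The Berry–Esseen theorem and (9.1) now show that

$$\|x'-x\|\ge c\,u\omega_0/(\sigma_0\sqrt m)$$

with probability at least $0.8$. The vector $X$ is the same for both problems. By symmetry, $\|X-x\|$ is at least half this amount with probability at least $0.4$. The theorem follows from (8.3). ∎

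When $\kappa\ge\sqrt m\,\gamma/u$, the first term dominates in the error bound (8.1). *In this range, for these data, the method is optimal among all algorithms up to a factor $C\sqrt t$.* Refinement in extra precision [7] can solve the stored problem more accurately, but Theorem 9.1 applies to it as well.

We finally show that pivoting cannot be omitted. Let $w_1,w_2,w_3$ be orthogonal vectors with entries $\pm1$. Let $\eta\le1$ be a power of two with $\gamma/\eta$ small, and take

$$A=(w_1,\ w_1+\eta w_2,\ w_2+w_3),\qquad x=(0,\ 2^{-t-1}/\eta,\ 1)^T,\qquad b=Ax.$$

Then $h=3/m$, $\omega$ is of order one, and $\kappa$ is of order $1/\eta$.

Without interchanges, $q_2'=\eta w_2+O(\gamma\sqrt m)$, while $a_3^{(2)}$ and $a_4^{(2)}$ are both $w_2+w_3+O(\gamma\sqrt m)$. It follows that $\eta\mu_{23}$, $\eta y_2$ and $\bar x_3$ are all $1+O(\gamma/\eta)$. Thus

$$\bar x_2=\mathrm{fl}\big(y_2-\mathrm{fl}(\mu_{23}\bar x_3)\big)$$

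is the rounded difference of two machine numbers exceeding $1/(2\eta)$. It is therefore an integer multiple of $2^{-t}/\eta=2x_2$. Hence $|\bar x_2-x_2|\ge x_2$, which is of order $u\kappa\omega$ however large $m$ is. The argument holds for stochastic rounding too.

## 10. Conclusions.

With column pivoting, the modified Gram–Schmidt method can be much more accurate than its backward error suggests. The errors in the inner products are coherent, but to first order they are multiplied by $\nu\omega$ instead of $\kappa\omega$. The errors in the vector updates are multiplied by $\kappa\omega$, but they can average out over the rows. We have proved that they do so under stochastic rounding for all data of full numerical rank and small leverage. Under rounding to nearest we have proved it for Gaussian data in the range (7.1).

Some limitations remain. The quantity $\nu$ can be computed in $O(n^3)$ operations, but its worst case under (2.1) is exponential in $n$. The constants of sections 7–9 depend on $n$ and have not been optimized. It is also open whether the factor $\sqrt t$ in (8.1) can be removed, and how far the Gaussian assumption can be weakened.
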